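# Trading entries for dimension in matrix interpretations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tool that searches for a matrix interpretation must bound both the dimension and the size of the entries. Lucas showed that, for block-based interpretations, large entries can be exchanged for large matrices, and suggested that raising either bound may have a similar effect. We ask which trade-offs occur for ordinary interpretations, where coefficients are compared entrywise. The *profile* of a finite rewrite system is the set of pairs $(d,N)$ such that one monotone interpretation of dimension $d$, with all matrix and vector entries in $\{0,\dots,N\}$, proves its termination. We determine all profiles. For string rewriting they are exactly the upward closed sets. The system can be chosen so that, outside the given set, matrix interpretations fail even when combined with rule removal, dependency pairs, dependency graphs and usable rules. For term rewriting the profiles are exactly the increasing chains of additively closed sets of dimensions.

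## 1 Introduction

Matrix interpretations [2, 5] reduce termination of a rewrite system to arithmetic constraints on unknown matrices and vectors. The search becomes finite once we choose a dimension $d$ and a bound $N$ on the entries. Both parameters are expensive to increase, so it is useful to know whether one can make up for the other.

**Example 1.** Consider the rule $a(b(x))\to b(b(a(x)))$. Let $[a](x)=Ax$ and $[b](x)=x+\mathbf 1$, where $\mathbf 1$ is the all-ones vector and $A$ is any of
$$
\begin{pmatrix}3\end{pmatrix},\qquad
\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix}.
$$
The two sides evaluate to $Ax+3\cdot\mathbf 1$ and $Ax+2\cdot\mathbf 1$. Hence $(d,N)=(1,3)$, $(2,2)$ and $(3,1)$ all succeed. In dimension $1$ the linear coefficient of $b$ must be $1$, so that of $a$ must exceed $2$.

The passage from the first matrix to the last is an instance of a general transformation due to Lucas [6]. In general, its output is a *block-based* interpretation: the carrier is restricted to tuples that are constant on blocks, and blocks are compared through their sums. Lucas suggested that raising $N$ and raising $d$ may have similar effects, and left the trade-offs for future work.

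In Example 1 the exchange also works with the ordinary carrier and the ordinary entrywise comparison. This leads to our question: *for ordinary interpretations, which sets of pairs $(d,N)$ can be the set of successful parameters of a rewrite system?*

The closest results vary one parameter at a time. For term rewriting systems (TRSs), Neurauter and Middeldorp [7] separated consecutive dimensions, and also natural, rational and real entries. For string rewriting systems (SRSs), Gebhardt and Waldmann [3] proved that the dimension hierarchy is infinite. Prunescu [8] proved that every polynomial equation solvable in $n$-square natural matrices is solvable in $m$-square ones exactly when $n$ divides $m$. Our question requires systems that have several unrelated proofs and no cheaper proof lying between them.

Section 2 defines profiles and gives two elementary restrictions on them. The rest of the paper shows that there are no others. In Section 3 we treat TRSs, where we can also prescribe which rational or algebraic entries are needed. In Section 4 we construct an SRS that can be handled either with a large entry or with a large dimension, but needs one of the two. In Section 5 we deduce that every upward closed set is the profile of an SRS. We also separate *consecutive* dimensions for SRSs, even against proofs that use real entries and several steps. Section 6 concludes.

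## 2 Matrix interpretations and their profiles

All rewrite systems are finite. Matrices and vectors are compared entrywise, $I$ is the identity matrix, and $e_i$ is the $i$-th unit vector. For $D\subseteq\mathbb N_{>0}$, let $\langle D\rangle$ be the set of nonempty sums of elements of $D$, with repetitions allowed.

An *interpretation of dimension $d$* assigns to each $k$-ary symbol $f$ an expression
$$[f](x_1,\dots,x_k)=F_1x_1+\dots+F_kx_k+F_0,$$
where $F_1,\dots,F_k$ are nonnegative real $d$-square matrices and $F_0$ is a nonnegative vector. It is *over $E$* if all these entries belong to $E$. It is *monotone* if $(F_i)_{11}\ge1$ for all $f$ and all $i\ge1$.

A rule $l\to r$ is *weakly oriented* if each matrix coefficient of $[l]$, and its constant vector, is at least the corresponding one of $[r]$. It is *strictly oriented* if, in addition, the inequality between the first entries of the constant vectors is strict. A *direct proof* for $\mathcal R$ is a monotone interpretation that strictly orients all rules of $\mathcal R$. Its existence implies termination [2, 7].

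**Definition 1 (Profile).** For $\{0,1\}\subseteq E\subseteq\mathbb R_{\ge0}$, let $\mathrm{Dim}_{\mathcal R}(E)$ be the set of dimensions of the direct proofs for $\mathcal R$ over $E$. The *profile* of $\mathcal R$ is
$$\{(d,N)\in\mathbb N_{>0}^2 \mid d\in \mathrm{Dim}_{\mathcal R}(\{0,\dots,N\})\}.$$

An SRS is a TRS whose symbols are all unary. We write $a_1\cdots a_k$ for $a_1(\cdots a_k(x)\cdots)$ and $\varepsilon$ for $x$.

**Proposition 1.** The set $\mathrm{Dim}_{\mathcal R}(E)$ is closed under addition. If $\mathcal R$ is an SRS, it is also closed under $d\mapsto d+1$.

*Proof.* Take a direct proof and any interpretation that weakly orients $\mathcal R$. Form block diagonal matrices and stack the vectors, with the direct proof in the first block. The result is a direct proof. For an SRS, the second interpretation can be the one of dimension $1$ with $[a](x)=x$ for all $a$. ∎

## 3 Profiles of term rewriting systems

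### 3.1 Constraints as rewrite rules

A *constraint* over a finite set $\Sigma$ of noncommuting unknowns is an inequality $\varphi\ge\psi$ between polynomials with rational coefficients. An equation counts as two constraints. A *solution* assigns nonnegative square matrices of a common dimension to the unknowns, with $1$ read as $I$. The following encoding is essentially that of Neurauter and Middeldorp [7]. We prove it because we need to control the auxiliary entries.

**Proposition 2.** For each finite set $\Gamma$ of constraints over $\Sigma$ there is a TRS $\mathcal R_\Gamma$, with the elements of $\Sigma$ among its unary symbols, such that:

1. In every interpretation that weakly orients $\mathcal R_\Gamma$, the matrix coefficients of the symbols in $\Sigma$ solve $\Gamma$.
2. Every solution whose matrices have upper left entries at least $1$ extends to a direct proof for $\mathcal R_\Gamma$ in which all further entries are $0$ or $1$.

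*Proof.* Add a binary symbol $\oplus$ and a constant $o$. Let $\overline m$ be a term built from these symbols with $m$ occurrences of $\oplus$. We start with the rules
$$
x\oplus y\to x,\qquad x\oplus y\to y,\qquad
x\oplus\overline2\to(x\oplus o)\oplus o,\qquad
\overline2\oplus x\to o\oplus(o\oplus x).
$$
By clearing denominators, moving terms and adding $1$ to both sides, write each constraint as $\varphi\ge\psi$, where both sides are nonempty sums of words over $\Sigma$. Let $T_\varphi$ be the corresponding $\oplus$-sum of these words applied to $x$, and likewise $T_\psi$. Add the rule $T_\varphi\oplus\overline m\to T_\psi$, where $m$ is the number of occurrences of $\oplus$ in $T_\psi$.

For the first claim, the four initial rules give $G\ge I$ and $G\ge G^2$ for each matrix coefficient $G$ of $\oplus$. Writing $G=I+Y$, we get $I+Y\ge I+2Y$, so $G=I$. The coefficients of $x$ in the other rules now give the constraints.

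For the second claim, give the symbols in $\Sigma$ zero constant vectors, and let $[o]=0$ and $[\oplus](x,y)=x+y+e_1$. No $\oplus$ occurs below a unary symbol. Hence the constant vector of each side of a rule is $e_1$ times its number of occurrences of $\oplus$, and this number is larger on the left. ∎

### 3.2 Prescribing dimensions and entries

**Theorem 1.** Let $k\ge1$ and $d_1,\dots,d_k\in\mathbb N_{>0}$. Let $E_1,\dots,E_k$ be finite sets of positive real algebraic numbers, with $E_i\subseteq[1,\infty)$ whenever $d_i=1$. There is a TRS $\mathcal R$ such that, for all $\{0,1\}\subseteq E\subseteq\mathbb R_{\ge0}$,
$$\mathrm{Dim}_{\mathcal R}(E)=\langle\{d_i\mid E_i\subseteq E\}\rangle .$$
In any other dimension, no interpretation with matrix entries in $E$ weakly orients $\mathcal R$, even if it is not monotone and has arbitrary nonnegative vectors.

*Proof.* We may assume that $1\notin E_i$ for all $i$. If some $i$ has $d_i=1$ and $E_i=\varnothing$, take the single rule $a(x)\to x$. Assume from now on that there is no such $i$.

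For each $i$, introduce unknowns $a^i_{jl}$ for distinct $j,l\le d_i$, and $b^i_\alpha$ for $\alpha\in E_i$. Let $\eta_i$ be the assignment of $d_i$-square matrices given by
$$a^i_{jl}\mapsto I+e_je_l^T,\qquad b^i_\alpha\mapsto\mathrm{diag}(1,\dots,1,\alpha),$$
which sends all other unknowns to $I$. Its upper left entries are at least $1$.

Let $\chi_\alpha$ be the minimal polynomial of $\alpha$. For $j,l\le d_i$ we define polynomials $u^i_{jl}$ whose value is $e_je_l^T$ under $\eta_i$ and $0$ under the other assignments:

- If $d_i\ge2$, let $u^i_{jl}=a^i_{jl}-1$ for $j\ne l$, and let $u^i_{jj}=u^i_{jl}u^i_{lj}$ for one chosen $l\neq j$.
- If $d_i=1$, choose $\alpha\in E_i$ and let $u^i_{11}=1-\chi_\alpha(b^i_\alpha)/\chi_\alpha(1)$.

Write $u^i=u^i_{d_id_i}$. For each $\alpha$, choose a rational interval $[q_\alpha,q'_\alpha]$ that contains $\alpha$ and no other root of $\chi_\alpha$. Let $\Gamma$ consist of
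$$
u^i_{jj}\ge0,\qquad \sum_{i,j}u^i_{jj}=1,\qquad u^i_{jl}u^i_{lj}=u^i_{jj},
$$
$$
q_\alpha u^i\le b^i_\alpha u^i\le q'_\alpha u^i,\qquad \chi_\alpha(b^i_\alpha)\,u^i=0,
$$
for all $i$, all $j,l\le d_i$ and all $\alpha\in E_i$. Put $\mathcal R=\mathcal R_\Gamma$. Each $\eta_i$ solves $\Gamma$, so Propositions 1 and 2 give the inclusion $\supseteq$.

Conversely, consider a solution of dimension $d$ with entries in $E$, and identify polynomials with their values. The matrices $u^i_{jj}$ are nonnegative and sum to $I$, so they are diagonal. They are idempotent, so their entries are $0$ or $1$. Since $\mathrm{tr}(u^i_{jl}u^i_{lj})=\mathrm{tr}(u^i_{lj}u^i_{jl})$, the trace of $u^i_{jj}$ is a natural number $m_i$ that does not depend on $j$. Thus $d=\sum_i m_id_i$.

Suppose that $m_i>0$, and choose $\nu$ with $u^ie_\nu=e_\nu$. For $\alpha\in E_i$, the second line of constraints gives $b^i_\alpha e_\nu=\beta e_\nu$ with $\beta\in[q_\alpha,q'_\alpha]$ and $\chi_\alpha(\beta)=0$. So $\alpha=\beta$ is an entry of $b^i_\alpha$. Hence $E_i\subseteq E$ whenever $m_i>0$. By Proposition 2(1), this proves the remaining assertions. ∎

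**Corollary 1 (Profiles of TRSs).** A set $U\subseteq\mathbb N_{>0}^2$ is the profile of a TRS if and only if the sets $U_N=\{d\mid(d,N)\in U\}$ are closed under addition and satisfy $U_1\subseteq U_2\subseteq\cdots$.

*Proof.* Necessity follows from Proposition 1. The empty set is the profile of a nonterminating system, so let $U\neq\varnothing$. Every additively closed subset of $\mathbb N_{>0}$ is finitely generated. Applying this to $\bigcup_NU_N$ shows that the chain is constant from some $N_0$ on. Now apply Theorem 1 to the pairs $(d,\{N\})$, where $N\le N_0$ and $d$ ranges over a finite generating set of $U_N$. ∎

**Example 2.** The pairs $(1,\{\frac32\})$, $(6,\varnothing)$, $(9,\varnothing)$ and $(20,\varnothing)$ give a TRS that has a linear polynomial interpretation over the rationals. Over the naturals it has a direct proof exactly in the dimensions $\langle\{6,9,20\}\rangle$. Entries $0$ and $1$ suffice in dimensions $42$ and $44$, whereas no natural entries suffice in dimension $43$. Thus the levels of the dimension hierarchy for TRSs are nested only if level $d$ is read as dimension *at most* $d$.

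## 4 Forcing a choice between dimension and entries

For strings, Proposition 2 is not available. There is no symbol for addition, and the identity interpretation weakly orients every SRS. We obtain lower bounds from growth rates instead.

### 4.1 A system with two proofs

**Definition 2.** Let $n,N\ge2$ and $L=10n$. The SRS $\mathcal S_{n,N}$ has letters $s,p,c,f,r_1,\dots,r_n,t_2,\dots,t_n$. We abbreviate $t_1=s$ and $z=r_2fr_2f$. For $1\le i,j\le n$, its rules are
$$
\begin{aligned}
&s\to\varepsilon,\qquad sp\to\varepsilon,\qquad s^2\to p, &&(1)\\
&s^{N+1}\to c,\qquad c^2\to p^{2N-1}, &&(2)\\
&zs\to s^2z,\qquad s^5z\to zs, &&(3)\\
&sz\to r_iz,\qquad sr_iz\to z, &&(4)\\
&s^2r_i\to r_it_j,\qquad r_it_i^2\to sr_i, &&(5)\\
&sp^Lr_i\to r_it_j^L\qquad\text{if } j\notin\{1,i\}. \qquad&&(6)
\end{aligned}
$$
We also allow one of the two parameters to be infinite. The system $\mathcal S_{n,\infty}$ is obtained by omitting (2) and deleting every occurrence of $p$. The system $\mathcal S_{\infty,N}$ is $\mathcal S_{2,N}\cup\{p^2\to s\}$.

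Informally, $r_i$ converts $t_i$ into $s$ and back. The letters $t_j$ with $j\notin\{1,i\}$ can be bought almost entirely with $p$. If an interpretation makes $p$ significant, then (2) forces a large entry. If it makes $p$ negligible, then the $r_i$ must distinguish $n$ quantities, which forces a large dimension.

**Proposition 3.** The profile of $\mathcal S_{n,N}$ contains $(1,N)$ if $N<\infty$, and it contains $(n,1)$ if $n<\infty$.

*Proof.* Use the following interpretations $\mathcal A$ and $\mathcal B$, of dimensions $1$ and $n$ respectively.

| | $t_j$ (including $s$) | $p$ | $c$ | $f$ | $r_1$ | $r_i$, $i\ge2$ |
|---|---|---|---|---|---|---|
| $\mathcal A$ | $x+1$ | $x+1$ | $x+N$ | $2x$ | $x$ | $x$ |
| $\mathcal B$ | $x+e_j$ | $x$ | $x+e_1$ | $x+x_1e_2$ | $x_1e_1$ | $(x_1+x_i)e_1$ |

Both are monotone. We have $[z](x)=4x$ in $\mathcal A$ and $[z](x)=(4x_1+2x_2)e_1$ in $\mathcal B$. So $[zs]=[z]+4e_1$ and $[r_iz]=[z]$ in both. Also $[r_it_j]=[r_i]+e_1$, except that $[r_it_j]=[r_i]$ in $\mathcal B$ when $j\notin\{1,i\}$.

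It follows that, in each of the rules (1)–(6), the left side exceeds the right side by a positive multiple of $e_1$. Finally, $\mathcal A$ strictly orients $p^2\to s$, and deleting $p$ does not affect $\mathcal B$. ∎

### 4.2 The lower bound

A *model of size $m$* of an SRS assigns to each letter $a$ a nonnegative real $m$-square matrix $M_a$ with $(M_a)_{mm}\ge1$, such that $M_u\ge M_v$ for all rules $u\to v$. Here $M_w$ is the product of the matrices of the letters of $w$. In a model, $u\to^*v$ implies $M_u\ge M_v$, and $M_we_m\ge e_m$ for every word $w$.

An interpretation $[a](x)=A_1x+A_0$ of dimension $d$ that weakly orients the system gives a model of size $d+1$:
$$M_a=\begin{pmatrix}A_1&A_0\\0&1\end{pmatrix}.$$

**Theorem 2.** Consider a model of $\mathcal S_{n,N}$ of size $m$, with natural entries if $N<\infty$. Let $y=M_ze_m$. If $M_sy\ne y$, then $m\ge n+1$ or the model has an entry that is at least $N$.

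*Proof.* Write $S=M_s$, $P=M_p$ and $C=M_c$. If $N=\infty$, put $P=I$ and ignore $C$. Let $\rho(v)$ be the sum of the entries of a vector $v$.

*Step 1: powers of $s$ grow polynomially.* By (1), $S=I+X$ with $X\ge0$, and by assumption $Xy\ne0$. Let
$$g(k)=\rho(S^ky)=\sum_{q\ge0}\binom kq\rho(X^qy).$$
By (3), $z^ks\to^*s^{2^k}z^k$. For $k\ge1$ we have $M_z^ke_m\ge y$, and therefore
$$g(2^k)\le\rho(M_z^kSe_m)\le\gamma^k$$
for some constant $\gamma$. This forces $X^qy=0$ whenever $2^q>\gamma$. Let $h\ge1$ be the largest number with $X^hy\neq0$. As $k\to\infty$,
$$g(k)\sim\kappa k^h,\qquad\text{where }\kappa=\rho(X^hy)/h!>0. \tag{7}$$

*Step 2: either some entry is large or $p$ is negligible.* Let $V$ be the set of indices $j$ such that $(X^qy)_j>0$ for some $q\ge0$. Call the largest such $q$ the *level* of $j$. Levels lie between $0$ and $h$. If $j\in V$ and $X_{ij}>0$, then $i\in V$ and $i$ has a higher level than $j$.

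Since $X^hy\ne0$, there are indices $j_0,\dots,j_h$ with $y_{j_0}>0$ and $X_{j_{q+1}j_q}>0$ for all $q<h$. Their levels must be $0,1,\dots,h$.

By (1) and (2), $P\le S^2$ and $C\le S^{N+1}$. So $S$, $P$ and $C$ preserve the space of vectors supported in $V$, and for the rest of this step we restrict them to that space. They are then triangular: a positive entry at $(i,j)$ with $i\ne j$ requires $i$ to have a higher level than $j$. The diagonal entries of $S$ are $1$, and those of $P$ and $C$ are at most $1$. Since $SP\ge I$, the diagonal entries of $P$ are also $1$.

Call $(i,j)$ *adjacent* if the level of $i$ exceeds that of $j$ by exactly one. For such a pair, triangularity gives
$$(P^q)_{ij}=qP_{ij},\qquad (C^2)_{ij}\le2C_{ij}.$$
Suppose that $P_{ij}>0$ for some adjacent pair. Then $N<\infty$, so the entries are natural numbers. By (2), $2C_{ij}\ge(2N-1)P_{ij}\ge2N-1$. Hence $C_{ij}\ge N$, and we are done.

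We may therefore assume that $P$ vanishes on all adjacent pairs. Then $n<\infty$, because the rule $p^2\to s$ would give $0=(P^2)_{j_1j_0}\ge X_{j_1j_0}>0$. Moreover $SP^L=I+X+Y$, where $Y\ge0$ and every positive entry of $Y$ raises the level by at least two. No level exceeds $h$, so $(X+Y)^hy=X^hy$ and $(X+Y)^{h+1}y=0$. Consequently,
$$\tilde g(k):=\rho\big((SP^L)^ky\big)\sim\kappa k^h. \tag{8}$$

*Step 3: a nonsingular matrix of order $n+1$.* For $q\ge1$, rules (4)–(6) give the derivations
$$
\begin{aligned}
r_it_i^{2q}z&\to^*s^qr_iz\to s^{q-1}z, &&(9)\\
s^{2q+1}z&\to s^{2q}r_iz\to^*r_it_j^qz, &&(10)\\
(sp^L)^qsz&\to(sp^L)^qr_iz\to^*r_it_j^{Lq}z\quad\text{if }j\notin\{1,i\}.\qquad &&(11)
\end{aligned}
$$
Derivation (10) also holds for $q=0$. For $k\ge1$, let $w_0=\varepsilon$, $w_1=s^{2nk}$, and $w_j=t_j^{Lk}$ for $2\le j\le n$. Define a matrix $H$ with rows and columns $0,\dots,n$ by
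$$H_{0j}=(M_{r_1}M_{w_j}y)_{j_0},\qquad H_{ij}=\rho(M_{r_i}M_{w_j}y)\quad(i\ge1).$$
Each row applies a linear form to the vectors $M_{w_j}y\in\mathbb R^m$. So $H$ has rank at most $m$.

Consider row $0$ first. As $j_0$ has level $0$, we have $(S^qy)_{j_0}=y_{j_0}$ for all $q$. Hence (10) gives $H_{0j}\le y_{j_0}$ for all $j$. For $v=M_{r_1}y$, the rules (4) give $v\le Sy$ and $Sv\ge y$. The first inequality implies $(Xv)_{j_0}\le(XSy)_{j_0}=0$. The second then implies $H_{00}=v_{j_0}\ge y_{j_0}>0$.

In the other rows, $H_{i0}$ does not depend on $k$. From (9)–(11) and $Sy\le SP^Ly$ we obtain
$$
\begin{aligned}
&H_{11}\ge g(nk-1),\\
&H_{ii}\ge g(5nk-1),\qquad H_{i1}\le g(4nk+1) &&(i\ge2),\\
&H_{ij}\le\tilde g(k+1) &&(i\ge1,\ j\notin\{0,1,i\}).
\end{aligned}
$$

Multiply column $0$ by $n+1$. In row $0$, the diagonal entry now exceeds the sum of the other entries. By (7) and (8), the same holds in every other row for large $k$, because
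$$n^h>n-1\qquad\text{and}\qquad(5n)^h>(4n)^h+n-2.$$
A strictly diagonally dominant matrix is nonsingular. Thus $H$ has rank $n+1$, and $m\ge n+1$. ∎

The hypothesis of Theorem 2 holds as soon as a monotone interpretation orients all rules weakly and one rule strictly.

**Proposition 4.** Consider a model of $\mathcal S_{n,N}$ of size $m$ with $(M_a)_{11}\ge1$ for every letter $a$, and let $y=M_ze_m$. If $(M_u)_{1m}>(M_v)_{1m}$ for some rule $u\to v$, then $M_sy\ne y$.

*Proof.* There are $q\ge0$ and a word $w$ such that $s^qz\to^*uw$ and $z$ is a factor of $vw$. For the rules (3) and (4), take $w=\varepsilon$ and use $s^5z\to zs$ and $sz\to r_iz$. For the other rules take $w=z$. Then $u$ is either a word over $\{s,p,c\}$, possibly followed by one $r_i$, or it is $r_it_i^2$. The first case follows from (1), (2) and (4), and the second from (10).

The entries $(1,1)$ and $(m,m)$ of every $M_a$ are at least $1$. So multiplying a nonnegative matrix by $M_a$, on either side, does not decrease its entry $(1,m)$. Applying this to $M_u-M_v$ and to $M_z$ gives
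$$(M_s^qy)_1\ge(M_{uw})_{1m}>(M_{vw})_{1m}\ge(M_z)_{1m}=y_1 .$$
Hence $M_sy\neq y$. ∎

## 5 Profiles of string rewriting systems

Tools rarely rely on a single interpretation, so we state the lower bounds for proofs with several steps.

We recall the notions involved [1, 4]. The *dependency pairs* of an SRS are the rules $u^\sharp\to w^\sharp$, where $u\to v$ is a rule and $w$ is a suffix of $v$ that starts with the first letter of some left-hand side. The mark $\sharp$ replaces the first letter by a fresh copy. The *dependency graph* has an edge from one pair to another if an instance of the right side of the first rewrites to an instance of the left side of the second. The *usable rules* of a set of pairs form the least set containing every rule whose first letter occurs in the right side of a pair or of a usable rule.

**Definition 3 (Incremental proof).** An *incremental proof* starts with any number of steps of kind (a) below. It may then pass to the dependency pairs of the remaining rules and continue with steps of all three kinds.

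- **(a)** Take a monotone interpretation that weakly orients all remaining rules and pairs. Remove strictly oriented ones.
- **(b)** Take any interpretation that weakly orients the remaining pairs and their usable rules. Remove strictly oriented pairs.
- **(c)** Take the dependency graph, or a supergraph of it. Discard the pairs that lie on no cycle, and treat each strongly connected component separately.

The proof is complete when no rules remain or, after passing to dependency pairs, when no pairs remain.

A direct proof is an incremental proof with one step.

**Proposition 5.** Let $\mathcal R$ be an SRS that contains $\mathcal S_{n,N}$. Consider an incremental proof for $\mathcal R$, with natural entries if $N<\infty$. Then one of its interpretations has dimension at least $n$ or an entry that is at least $N$.

*Proof.* Suppose not. By Theorem 2, each interpretation in the proof that weakly orients $\mathcal S_{n,N}$ gives a model with $M_sy=y$. By Proposition 4, no step of kind (a) can be the first to remove a rule of $\mathcal S_{n,N}$. So all these rules persist, and the proof must pass to dependency pairs. The rules (3) contribute the pairs
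$$s^\sharp s^4z\to z^\sharp s,\qquad z^\sharp s\to s^\sharp sz .$$
They form a cycle in the dependency graph, since $s^\sharp szs^2\to^*s^\sharp s^5z\to s^\sharp s^4z$. Hence steps of kind (c) keep them together.

While both pairs are present, every rule of $\mathcal S_{n,N}$ is usable. Indeed, $s$ occurs on the right of the second pair, and every other first letter of a left-hand side occurs on the right of a rule that starts with $s$.

Suppose that an interpretation orients both pairs weakly and one of them strictly. Then $[s^\sharp s^4z](0)\ne[s^\sharp sz](0)$, so $M_s^4y\ne M_sy$. This contradicts $M_sy=y$. Thus neither pair is ever removed, and the proof cannot be complete. ∎

We call $U\subseteq\mathbb N_{>0}^2$ *upward closed* if $(d,N)\in U$, $d'\ge d$ and $N'\ge N$ imply $(d',N')\in U$.

**Theorem 3 (Profiles of SRSs).** A set $U\subseteq\mathbb N_{>0}^2$ is the profile of an SRS if and only if it is upward closed. The SRS can be chosen so that, for $(d,N)\notin U$, it has no incremental proof whose interpretations all have dimension at most $d$ and entries in $\{0,\dots,N\}$.

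*Proof.* Necessity follows from Proposition 1. For $U=\varnothing$, take the rule $a\to a$. Otherwise $U$ has finitely many minimal elements $(d_1,N_1),\dots,(d_k,N_k)$, which we order so that $d_1<\dots<d_k$ and $N_1>\dots>N_k$. Then $(d,N)\in U$ if and only if
$$
d\ge d_1,\qquad N\ge N_k,\qquad\text{and}\qquad(d\ge d_{i+1}\text{ or }N\ge N_i)\ \text{ for all }i<k. \tag{12}
$$
Indeed, each minimal element satisfies (12), and hence so does every element of $U$. Conversely, if (12) holds and $i$ is the largest index with $d\ge d_i$, then $N\ge N_i$.

Let $\mathcal R$ be the union of copies, over disjoint alphabets, of
$$\mathcal S_{d_1,\infty},\quad\mathcal S_{d_2,N_1},\quad\dots,\quad\mathcal S_{d_k,N_{k-1}},\quad\mathcal S_{\infty,N_k}.$$
The first system is omitted if $d_1=1$, and the last if $N_k=1$.

If (12) holds, then by Propositions 1 and 3 each component has a direct proof of dimension $d$ over $\{0,\dots,N\}$. The alphabets are disjoint, so together these form a direct proof for $\mathcal R$. If a condition in (12) fails, apply Proposition 5 to the corresponding component. ∎

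**Example 3.** The system $\mathcal S_{1000,2}$ has a direct proof of dimension $1$ over $\{0,1,2\}$. It also has one over $\{0,1\}$, but only from dimension $1000$ on. The system $\mathcal S_{2,1000}$ has a direct proof of dimension $2$ over $\{0,1\}$. It also has one of dimension $1$ over the naturals, but only with an entry of at least $1000$.

The case $N=\infty$ of Propositions 3 and 5 needs no integrality, and gives the following.

**Corollary 2 (Every dimension is needed).** For each $n\ge2$, the SRS $\mathcal S_{n,\infty}$ has a direct proof of dimension $n$ over $\{0,1\}$. It has no incremental proof whose interpretations all have dimension less than $n$, even over the nonnegative reals.

**Remark 1.** For strings one also uses square matrices whose first and last diagonal entries are at least $1$, with strict decrease in the upper right entry [3, 5]. Theorem 2 and Proposition 4 cover this format. Matrices of size $n+1$ remove all rules of $\mathcal S_{n,\infty}$ at once, and smaller ones cannot remove any. So the dimension hierarchy, which was shown to be infinite in [3], grows at every size from $3$ on.

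**Remark 2.** In Theorem 3 the bound $N$ applies to the constant vectors as well as to the matrices. This cannot be avoided. Take a direct proof of dimension $1$ for an SRS, with linear coefficients in $\{1,2\}$. Lucas's transformation [6] replaces $1$ by $I$, $2$ by the $2$-square all-ones matrix $J$, and each constant $\beta$ by $\beta\mathbf 1$. Since $I\le J\le J^2\le\cdots$, the result is an ordinary direct proof. Thus, if only matrices were bounded, every SRS profile containing $(1,2)$ would contain $(2,1)$. By Theorem 1, no such implication holds for TRSs.

## 6 Conclusions

We have characterized the sets of parameters $(d,N)$ for which a finite rewrite system has a direct proof with the entrywise ordering. For TRSs, the only restrictions are that dimensions can be added and the bound on entries can be relaxed (Corollary 1). For SRSs, the only restriction is that either parameter can be increased (Theorem 3). The exchange in Example 1 is therefore a real phenomenon, but it has no fixed rate: a system may allow it at any prescribed cost, or not at all. A tool that fixes one bound and increases only the other will miss some SRSs that have a direct proof, even if it uses all the steps of Definition 3.

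Our results do not cover other orderings on tuples, restricted carriers, or transformations of the system such as semantic labelling. For TRSs, Theorem 1 also describes how dimension trades against rational and algebraic entries. We do not know the corresponding description for SRSs.
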